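\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,algorithm,algorithmic,float,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}

\title{Two-Replica Quantum Simulated Annealing for Multimodal Bayesian Inference and Partition Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrow and Wei showed that quantum simulated annealing prepares a qsample of a posterior distribution in $\tilde O(\sqrt{F/\delta})$ quantum walk steps, where $F$ is the free energy and $\delta$ is the smallest spectral gap at any temperature. For a posterior with well-separated modes this gap is typically exponentially small. Does the speedup survive when the Markov chains mix only inside each mode?

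We show that it does. Suppose the chains have gap $\delta$ inside each mode, and cooling never multiplies the weight of a mode by more than $K$. Then $\tilde O(K\sqrt{F/\delta})$ steps produce a qsample to any fixed accuracy. The modes are unknown to the algorithm, there may be arbitrarily many, and nothing is assumed about transitions between them. Under the same hypotheses we estimate the partition function to relative error $\eps$ in $\tilde O((KF+\sqrt{KF}/\eps)/\sqrt\delta)$ steps. These bounds are polynomial on instances where the spectral gap vanishes and annealed importance sampling needs superpolynomially many runs.

Classical algorithms for this setting either resample a population or learn the partition function at every temperature. Our qsampling algorithm does neither. It evolves two replicas whose normalizations cancel, and it turns this nonunitary evolution into a quantum walk using an indefinite form defined by the swap of the replicas.
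\end{abstract}

\section{Introduction}

A basic goal in quantum algorithms is to speed up the methods that are actually used for sampling and counting, and simulated annealing is among the most general of these. One starts with a prior $\Pi_0$ on a finite set $\Omega$ and an energy $H:\Omega\to[0,h]$, and considers
\[
\Pi_\beta(x)=\frac{\Pi_0(x)e^{-\beta H(x)}}{Z(\beta)},\qquad Z(\beta)=\sum_x\Pi_0(x)e^{-\beta H(x)},\qquad 0\le\beta\le1 .
\]
In Bayesian inference $H$ is the negative log-likelihood and $\Pi_1$ is the posterior. Given a reversible Markov chain $M_\beta$ for each $\Pi_\beta$, we would like to prepare the \emph{qsample} $\ket{\Pi_1}=\sum_x\sqrt{\Pi_1(x)}\ket x$ and to estimate $Z(1)$.

Harrow and Wei~\cite{HW} combined the quantum annealer of~\cite{WA} with the short cooling schedules of~\cite{SVV}. If every $M_\beta$ has spectral gap at least $\delta$ and $F\ge\ln(1/Z(1))$, they qsample in $\tilde O(\sqrt{F/\delta})$ steps. For counting problems, where $F=\ln|\Omega|$, they estimate the partition function in $\tilde O(F/(\eps\sqrt\delta))$ steps. The second bound has since been improved. Cornelissen and Hamoudi~\cite{CH} replaced $F$ by $F^{3/4}$. Zhang~\cite{Zhang} gave an estimator that uses $\tilde O(\ell/\eps)$ reflections when supplied with qsamples along a schedule of length $\ell$, which brings the $\eps$-dependent term down to $\tilde O(\sqrt{F/\delta}/\eps)$.

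These results need the chains to mix globally, so they give exponential bounds as soon as two modes are separated by a high barrier. Yet multimodal distributions are a principal reason to anneal. Classical simulated tempering and sequential Monte Carlo are known to need much less: mixing \emph{inside} each mode, together with a guarantee that the important modes are not too light at high temperature~\cite{WSH,GLR,MS,LS}. We prove both parts of the Harrow--Wei theorem under hypotheses of this kind.

\begin{theorem}[Informal statement of main results]\label{thm:main}
Suppose $\Omega$ can be divided into modes so that every $M_\beta$ has gap at least $\delta$ inside each mode, and so that increasing $\beta$ never multiplies the weight of a mode by more than $K$. The division need not be known. Let $F\ge\max\{1,\KL(\Pi_1\|\Pi_0)\}$.
\begin{enumerate}
\item \emph{Bayesian inference.} We can prepare $\ket{\Pi_1}$ to error $\eps$ in $O\big(K\sqrt{F\log h/\delta}\,/\eps^2\big)$ steps.
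\item \emph{Estimating partition functions.} We can estimate $Z(1)$ to relative error $\eps$ in $\tilde O\big((KF+\sqrt{KF}/\eps)/\sqrt\delta\big)$ steps.
\end{enumerate}
\end{theorem}

The formal versions are Theorems~\ref{thm:bayes} and~\ref{thm:count}, and Table~\ref{tab} compares them with earlier work. Since $\KL(\Pi_1\|\Pi_0)\le\ln(1/Z(1))\le\E_{\Pi_0}H$, our $F$ can always be taken as small as that of~\cite{HW}. A global gap is the case of a single mode, with $K=1$. In that case a final filtering step gives the qsampling cost $O((\sqrt{F\log h}+\log(1/\eps))/\sqrt\delta)$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Problem}&\textbf{This work}&\textbf{Harrow--Wei}&\textbf{Later work}\\
&(gap inside modes)&(global gap)&(global gap)\\
\midrule
Qsampling, fixed error&$\tilde O(K\sqrt{F/\delta})$&$\tilde O(\sqrt{F/\delta})$&$\tilde O(\sqrt{F/\delta})$ \cite{AHNTW}\\[3pt]
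Partition function&$\tilde O\big((KF+\sqrt{KF}/\eps)/\sqrt\delta\big)$&$\tilde O(F/(\eps\sqrt\delta))$&$\tilde O(F^{3/4}/(\eps\sqrt\delta))$ \cite{CH}\\
&&&$\tilde O(\sqrt{F/\delta}/\eps)$ + setup \cite{Zhang}\\
\bottomrule
\end{tabular}
\caption{\label{tab}Summary of results. The gap inside modes is never smaller than the global gap and can be exponentially larger while $K$ remains constant; see Section~\ref{sec:apps}.}
\end{table}

The results have three limitations. Without a global gap, the cost of qsampling is polynomial in $1/\eps$ rather than in $\log(1/\eps)$. Part 2 has an additive term linear in $F$, so it does not supersede~\cite{CH} when a global gap exists and $\eps$ is large. Finally, we count oracle calls, and we allow the walk to be applied with $\beta$ in superposition. This access is available whenever the circuit for the walk takes $\beta$ as an input, and a similar model is used in~\cite{WFS}, but \cite{HW} does not need it.

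The rest of this introduction surveys related work and outlines the argument. Section~\ref{sec:exist} shows that the hypotheses imply a cheap way to transport the prior to the posterior. Section~\ref{sec:alg} turns the existence of this transport into two quantum algorithms, using a state conversion lemma that is proved in Section~\ref{sec:convert}. Section~\ref{sec:discuss} contains examples, a lower bound and a discussion of gate counts. Appendix~\ref{app} constructs the cooling schedule needed for part 2.

\subsection{Related Work}
\begin{itemize}
\item \textbf{Weaker mixing assumptions.} Zhang~\cite{Zhang} replaces the spectral gap by mixing from every warm start. Classical analyses of annealing~\cite{GTC,He} replace it by the \emph{action} of the curve $\beta\mapsto\Pi_\beta$, which is the cost of following this curve by moving probability along the transitions. The first condition fails when two heavy modes are separated by a barrier. The action is large when the weights of such modes change with $\beta$.

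\item \textbf{Tempering and sequential Monte Carlo.} Our condition on the weights is a form of the persistence condition of Woodard, Schmidler and Huber~\cite{WSH}. We allow overlapping modes, as do Ge, Lee and Risteski~\cite{GLR}. Sequential Monte Carlo is analyzed under related hypotheses in~\cite{MS,LS,HIS}. The resulting bounds are at least linear in $1/\delta$. The fact that partition functions cancel between two replicas is the basis of classical replica exchange~\cite{Geyer}.

\item \textbf{Importance weights.} Annealed importance sampling~\cite{Neal} corrects the weights of the modes once, at the end of a run. Section~\ref{sec:apps} shows that this is not enough under our hypotheses.

\item \textbf{Electric networks and transducers.} Belovs~\cite{Belovs} showed that a quantum walk can exploit a flow that it does not know. The state conversion method of Section~\ref{sec:convert} comes from the adversary bound~\cite{LMRSS}, in the form developed by Belovs, Jeffery and Yolcu~\cite{BY,BJY}. It is applied to volume estimation in~\cite{CAG}. We claim no novelty for that method. Our main contribution is the two-replica relation of Section~\ref{sec:bayes}, together with its application to multimodal distributions.
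\end{itemize}

\subsection{Technical Overview}

\subsubsection{Leaving the Gibbs Curve}
We cannot move probability between modes at low temperature, but at $\beta=0$ we can do so freely. So consider the distribution $\mu_\beta$ that agrees with $\Pi_\beta$ inside each mode and gives each mode its \emph{final} weight. We can pass from $\Pi_0$ to $\mu_0$ at $\beta=0$, and then from $\mu_0$ to $\mu_1=\Pi_1$ using only motion inside modes. Persistence says that $\mu_\beta\le K\Pi_\beta$ throughout. The algorithm does not know this route, but a quantum walk needs only its existence.

\subsubsection{Cancelling the Partition Function}
The natural walk for exploiting such a route is a quantum version of simulated tempering. It requires $Z(\beta)$ to within a constant factor at every $\beta$. Learning these values one after another takes about $\sqrt F$ runs of the walk, and this removes the speedup in $F$. Harrow and Wei avoid the analogous loss by repairing their qsample after each measurement, but the repair uses the global gap.

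We therefore avoid learning $Z$. The analysis of the walk involves two vectors: the qsample $\sqrt{\Pi_\beta}$, which carries a factor $Z(\beta)^{-1/2}$, and the vector $\mu_\beta/\sqrt{\Pi_\beta}$ describing the route, which carries a factor $Z(\beta)^{1/2}$. These factors cancel in the tensor product. A change of temperature then acts on a pair $(x,y)$ as multiplication by $e^{\beta(H(x)-H(y))/2}$, which we can compute.

This operator is far from unitary. However, it preserves the indefinite form $\langle A,XA\rangle$, where $X$ swaps the replicas. At both ends of the route the two vectors coincide, so there the form is the ordinary squared norm. This turns out to be enough to convert $\ket{\Pi_0}\ket{\Pi_0}$ into $\ket{\Pi_1}\ket{\Pi_1}$.

\section{Existence of a Cheap Route}\label{sec:exist}

We assume $\Pi_0>0$ and $0\le H\le h$. The numbers $h\ge2$, $K\ge1$, $\delta\in(0,1]$ and $F\ge\max\{1,\KL(\Pi_1\|\Pi_0)\}$ are known. A chain $M$ that is reversible with respect to $\Pi$ has Dirichlet form
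\[
\cE_M(f)=\tfrac12\sum_{x,y}\Pi(x)M(x,y)\big(f(x)-f(y)\big)^2 .
\]
Chains need not be irreducible.

A \emph{system of modes} is a finite family of nonzero functions $\lambda_S:\Omega\to[0,1]$ with $\sum_S\lambda_S=1$. Mode $S$ has weight $w_\beta(S)=\E_{\Pi_\beta}\lambda_S$ and distribution $\Pi^S_\beta=\Pi_\beta\lambda_S/w_\beta(S)$. Our hypothesis is that some system of modes satisfies
\begin{align}
\text{(local gap)}\qquad&\cE_{M_\beta}(f)\ge\delta\sum_Sw_\beta(S)\Var_{\Pi_\beta^S}(f)&&\text{for all }f\text{ and }\beta\in[0,1],\label{eq:gap}\\
\text{(persistence)}\qquad&w_{\beta'}(S)\le K\,w_\beta(S)&&\text{for all }S\text{ and }0\le\beta\le\beta'\le1.\label{eq:pers}
\end{align}
When the $\lambda_S$ are the indicators of a partition, \eqref{eq:gap} holds if the chain restricted to each cell has gap at least $\delta$.

For a signed measure $g$ on $\Omega$, let $\|g\|_M\in[0,\infty]$ be the least $C$ such that $|\sum_xg(x)f(x)|\le C\sqrt{\cE_M(f)}$ for all real $f$. Fix a target $\beta_*\in(0,1]$, inverse temperatures $\beta_1,\dots,\beta_T\in[0,\beta_*]$, and chains $N_1,\dots,N_T$ with $N_t$ reversible with respect to $\Pi_{\beta_t}$. A \emph{route} is a sequence of distributions $\nu_0=\Pi_0,\nu_1,\dots,\nu_T=\Pi_{\beta_*}$. Writing $\bar\nu_t=(\nu_{t-1}+\nu_t)/2$, we define its \emph{load} and \emph{resistance} as
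\[
\sum_{t=1}^T\sum_x\frac{\bar\nu_t(x)^2}{\Pi_{\beta_t}(x)}\qquad\text{and}\qquad\sum_{t=1}^T\|\nu_t-\nu_{t-1}\|_{N_t}^2 .
\]

We will use two standard identities. Put $\sigma^2(\beta)=\Var_{\Pi_\beta}(H)=(\ln Z)''(\beta)=-\frac{d}{d\beta}\E_{\Pi_\beta}H$. Integration by parts gives the first formula below, and the second follows from it and from $0\le H\le h$:
\begin{equation}\label{eq:kl}
\KL(\Pi_b\|\Pi_a)=\int_a^b(\beta-a)\sigma^2(\beta)\,d\beta,\qquad
\int_0^{\beta_*}\Big(\beta+\frac1h\Big)\sigma^2(\beta)\,d\beta\le\KL(\Pi_{\beta_*}\|\Pi_0)+1 .
\end{equation}
In particular $\KL(\Pi_{\beta_*}\|\Pi_0)\le F$. Since $\Pi^S_\beta\propto\Pi_0^Se^{-\beta H}$, both formulas also hold inside each mode, with the variance $\sigma_S^2(\beta)$ of $H$ under $\Pi_\beta^S$.

\begin{theorem}[Existence of a route]\label{thm:route}
Assume \eqref{eq:gap}, and assume \eqref{eq:pers} for $\beta'=\beta_*$. There are $T=O(h\log h)$ and a choice of $(\beta_t,N_t)_{t\le T}$ that admits a route with load at most $eKT$ and resistance at most $12KF/(h\delta)$. The choice depends only on $h$ and $\beta_*$, and each $N_t$ is either $M_{\beta_t}$ or the chain that resamples from $\Pi_0$.
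\end{theorem}

\begin{proof}
Let $\kappa=1/(1+h)$ and $n=\lceil\ln(1+h)/\ln(1+\kappa)\rceil$, so that $n\ge1/\kappa$. Set $T=2n$ and
\[
b_i=\min\big\{\beta_*,\ ((1+\kappa)^i-1)/h\big\},\qquad 0\le i\le n .
\]
Then $b_0=0$, $b_n=\beta_*$, and
\begin{equation}\label{eq:grid}
b_i-b_{i-1}\le\kappa(b_{i-1}+1/h)\le1/h,\qquad\text{so that}\qquad\Pi_{b_i}\le e\,\Pi_{b_{i-1}} .
\end{equation}
Write $w_*=w_{\beta_*}$ and $\mu_\beta=\sum_Sw_*(S)\Pi_\beta^S$. We have $\mu_{\beta_*}=\Pi_{\beta_*}$, and \eqref{eq:pers} gives $\mu_\beta\le K\Pi_\beta$ for $\beta\le\beta_*$.

The first $n$ steps of the route interpolate linearly from $\Pi_0$ to $\mu_0$, using $\beta_t=0$ and the resampling chain. Step $n+i$ goes from $\mu_{b_{i-1}}$ to $\mu_{b_i}$, using $\beta_{n+i}=b_{i-1}$ and the chain $M_{b_{i-1}}$. By \eqref{eq:grid} we always have $\bar\nu_t\le eK\Pi_{\beta_t}$, which proves the bound on the load.

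The resampling chain has Dirichlet form $\Var_{\Pi_0}$. The first $n$ steps therefore have total resistance $\chi^2(\mu_0\|\Pi_0)/n\le K\kappa$.

Consider a later step, with $a=b_{i-1}$ and $b=b_i$, and let $d_S=\chi^2(\Pi_b^S\|\Pi_a^S)$. Two applications of Cauchy--Schwarz and \eqref{eq:gap} give
\[
\big|\E_{\mu_b}f-\E_{\mu_a}f\big|\le\sum_Sw_*(S)\sqrt{d_S\Var_{\Pi_a^S}(f)}\le\Big(\sum_S\frac{w_*(S)^2}{w_a(S)}d_S\Big)^{1/2}\Big(\frac{\cE_{M_a}(f)}\delta\Big)^{1/2}.
\]
By \eqref{eq:grid}, the density $r=\Pi_b^S/\Pi_a^S$ is at most $B=e\,w_a(S)/w_b(S)$,  and $B\ge1$. On $[0,B]$ we have $r\ln r-r+1\ge(r-1)^2/(2B)$, as one sees by comparing second derivatives. Hence $d_S\le2B\KL(\Pi_b^S\|\Pi_a^S)$. Using $w_*\le Kw_b$, and then \eqref{eq:kl} and \eqref{eq:grid},
\[
\|\mu_b-\mu_a\|^2_{M_a}\le\frac{2eK}\delta\sum_Sw_*(S)\KL(\Pi_b^S\|\Pi_a^S)\le\frac{2eK\kappa}\delta\sum_Sw_*(S)\int_a^b\Big(\beta+\frac1h\Big)\sigma_S^2(\beta)\,d\beta .
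\]
Now sum over $i$ and apply \eqref{eq:kl} in each mode. The chain rule for relative entropy gives
\[
\sum_Sw_*(S)\KL(\Pi^S_{\beta_*}\|\Pi_0^S)=\KL(\Pi_{\beta_*}\|\Pi_0)-\KL(w_*\|w_0)\le F .
\]
The total resistance is thus at most $K\kappa+2eK\kappa(F+1)/\delta\le12KF/(h\delta)$.
\end{proof}

\section{Construction of the Quantum Algorithms}\label{sec:alg}

A \emph{step} is one use of any of the following operations or their inverses, possibly controlled: preparing $\ket{\Pi_0}$, evaluating $H$, or applying
\[
U_\beta:\ket x\ket0\mapsto\ket x\sum_y\sqrt{M_\beta(x,y)}\ket y
\]
with $\beta$ held in a quantum register. We call the second register the coin. The notation $\tilde O$ hides logarithms of $F$, $h$ and $1/\eps$.

Let $U_t$ be the corresponding unitary for $N_t$. For the resampling chain it simply prepares $\ket{\Pi_0}$ on the coin. Let $R_t=U_t^\dagger\,\mathrm{SWAP}\,U_t$ be the reflection underlying Szegedy's walk~\cite{Szegedy}, and let $\iota:\ket x\mapsto\ket x\ket0$ append a coin. The matrix $D_t=\iota^\dagger R_t\iota$ has entries $\sqrt{N_t(x,y)N_t(y,x)}$. By reversibility it fixes $\ket{\Pi_{\beta_t}}$, and the quadratic form of $I-D_t$ at $f\sqrt{\Pi_{\beta_t}}$ equals $\cE_{N_t}(f)$. Since $R_t$ is unitary, the first fact implies
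\begin{equation}\label{eq:fix}
R_t\,\iota\ket{\Pi_{\beta_t}}=\iota\ket{\Pi_{\beta_t}} .
\end{equation}

Suppose $g=\nu_t-\nu_{t-1}$ has $\|g\|_{N_t}<\infty$. Then $g/\sqrt{\Pi_{\beta_t}}$ is orthogonal to the kernel of $I-D_t$. It therefore equals $(I-D_t)u$ for some $u$, and $\langle u,(I-D_t)u\rangle=\|g\|_{N_t}^2$. The \emph{flow vector} $j_t=(I-R_t)\iota u$ satisfies
\begin{equation}\label{eq:flow}
R_tj_t=-j_t,\qquad\iota^\dagger j_t=\frac{\nu_t-\nu_{t-1}}{\sqrt{\Pi_{\beta_t}}},\qquad\|j_t\|^2=2\|\nu_t-\nu_{t-1}\|^2_{N_t}.
\end{equation}

Both algorithms rely on the following tool. Let $\cP$ and $\cC$ be finite-dimensional Hilbert spaces. A \emph{lossless relation} is a linear space $\cN$ of tuples $(\xi,\tau,p,m)$, with $\xi,\tau\in\cP$ and $p,m\in\cC$, all of which obey
\begin{equation}\label{eq:lossless}
\|\tau\|^2-\|\xi\|^2=2\re\langle m,p\rangle .
\end{equation}

\begin{lemma}[State conversion; adapted from~\cite{BY,BJY}]\label{lem:convert}
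To a lossless relation $\cN$ and numbers $P,Q>0$ one can associate a unitary $V$ on $\cP\oplus\cC$ with the following properties. If $\cN$ is an orthogonal direct sum of relations, then $V$ can be taken to be the direct sum of their unitaries. Let $R$ be a unitary on $\cC$, and suppose that some tuple in $\cN$ has
\[
\|\xi\|=1,\qquad Rp=p,\qquad Rm=-m,\qquad\|p\|\le P,\qquad\|m\|\le Q .
\]
\begin{enumerate}
\item[(a)] A circuit with $O(1+PQ/\eps^2)$ controlled uses of $V$ and $R$ maps $\xi$ to within distance $\eps$ of $\tau$.
\item[(b)] If $\tau=e^{i\varphi}\xi$, then $\varphi$ can be estimated to within $\eps$ with probability $1-\eta$. This takes $O((1+PQ)\eps^{-1}\log(1/(\eps\eta)))$ controlled uses of $V$ and $R$ and preparations of $\xi$.
\end{enumerate}
The circuits do not depend on the tuple.
\end{lemma}

We prove the lemma in Section~\ref{sec:convert}.

\subsection{Two Replicas for Bayesian Inference}\label{sec:bayes}

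Let $\cP=\C^{\Omega\times\Omega}$ be the space of two replicas. Let $\cC$ be the direct sum of $T$ copies of $\cP$, each with a coin attached to the first replica. The maps $\iota$ and $R_t$ act on the first replica, and we set $R=\bigoplus_tR_t$. One application of $R$ costs $O(1)$ steps. On $\cP$ define
\[
X\ket{x,y}=\ket{y,x},\qquad G_\beta\ket{x,y}=e^{\beta(H(x)-H(y))/2}\ket{x,y} .
\]
Both operators are Hermitian. Swapping the replicas inverts $G_\beta$, so
\begin{equation}\label{eq:krein}
G_\beta XG_\beta=X .
\end{equation}

Let $\cN$ consist of all tuples $(\xi,\tau,p,m)$ for which there exist $A_0,\dots,A_T\in\cP$ such that
\begin{equation}\label{eq:rel}
\begin{gathered}
\xi=A_0,\qquad\tau=G_{\beta_*}A_T,\qquad X\xi=\xi,\qquad X\tau=\tau,\\
\iota^\dagger m_t=G_{\beta_t}(A_t-A_{t-1}),\qquad p_t=\tfrac12\,\iota XG_{\beta_t}(A_t+A_{t-1})\qquad(1\le t\le T).
\end{gathered}
\end{equation}
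This definition does not involve $Z$, the chains, the modes or the route.

\begin{lemma}\label{lem:two}
The relation $\cN$ is lossless, and its unitary $V$ can be applied using four evaluations of $H$.
\end{lemma}

\begin{proof}
The conditions \eqref{eq:rel} are linear. By \eqref{eq:krein},
\begin{equation}\label{eq:onestep}
2\re\langle m_t,p_t\rangle=\re\langle A_t-A_{t-1},X(A_t+A_{t-1})\rangle=\langle A_t,XA_t\rangle-\langle A_{t-1},XA_{t-1}\rangle .
\end{equation}
The sum over $t$ telescopes. At the first endpoint, $\langle A_0,XA_0\rangle=\|\xi\|^2$. At the last, \eqref{eq:krein} gives $\langle A_T,XA_T\rangle=\langle\tau,X\tau\rangle=\|\tau\|^2$. This proves \eqref{eq:lossless}.

Next we split $\cN$ into an orthogonal direct sum. Where the coin is nonzero, the relation says only that $p=0$, so this block does not depend on $H$. Where the coin is zero, the equations couple the coordinate $(x,y)$ only to $(y,x)$. There is thus one block of dimension at most $2(T+1)$ for each unordered pair $\{x,y\}$, and it is determined by $H(x)-H(y)$ and by whether $x=y$. To apply $V$ on these blocks, sort the pair and record its original order in a qubit. Compute $H(x)$ and $H(y)$, apply the appropriate block, uncompute the two energies, and undo the sorting.
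\end{proof}

\begin{algorithm}[H]
\caption{Two-replica annealing.}\label{alg:bayes}
\textbf{Input:} A target $\beta_*$, a list $(\beta_t,N_t)_{t\le T}$, bounds $\cL$ and $\cR$ on the load and resistance of some route, and $\eps$.\\
\textbf{Output:} An approximation to $\ket{\Pi_{\beta_*}}\ket{\Pi_{\beta_*}}$.
\begin{algorithmic}[1]
\STATE Prepare $\ket{\Pi_0}\ket{\Pi_0}$.
\STATE Run the circuit of Lemma~\ref{lem:convert}(a) for the relation \eqref{eq:rel}, with $P=\sqrt{\cL}$ and $Q=\sqrt{2\cR}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Qsampling without a global gap]\label{thm:bayes}
Let $0<\eps<1$. If some route has load at most $\cL$ and resistance at most $\cR$, then Algorithm~\ref{alg:bayes} uses $O(1+\sqrt{\cL\cR}/\eps^2)$ steps. Its output is within Euclidean distance $\eps$ of $\ket{\Pi_{\beta_*}}\ket{\Pi_{\beta_*}}$ with all ancillas zero. In particular, if \eqref{eq:gap} holds and \eqref{eq:pers} holds for $\beta'=\beta_*$, then
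\[
O\left(\frac K{\eps^2}\sqrt{\frac{F\log h}\delta}\right)
\]
steps suffice.
\end{theorem}

\begin{proof}
We exhibit the tuple required by Lemma~\ref{lem:convert}. Put $A_t(x,y)=\nu_t(x)\sqrt{\Pi_0(y)/\Pi_0(x)}$. The partition function cancels in the ratio $\Pi_\beta(y)/\Pi_\beta(x)$, so for every $\beta$,
\begin{equation}\label{eq:cancel}
G_\beta A_t=\frac{\nu_t}{\sqrt{\Pi_\beta}}\otimes\ket{\Pi_\beta} .
\end{equation}
Since $\nu_0=\Pi_0$ and $\nu_T=\Pi_{\beta_*}$, we obtain
\[
\xi=A_0=\ket{\Pi_0}\ket{\Pi_0},\qquad\tau=G_{\beta_*}A_T=\ket{\Pi_{\beta_*}}\ket{\Pi_{\beta_*}},
\]
and both are fixed by $X$. Now set
\[
m_t=j_t\otimes\ket{\Pi_{\beta_t}},\qquad p_t=\iota\ket{\Pi_{\beta_t}}\otimes\frac{\bar\nu_t}{\sqrt{\Pi_{\beta_t}}} .
\]
Equations \eqref{eq:flow} and \eqref{eq:cancel} give the second line of \eqref{eq:rel}, so $(\xi,\tau,p,m)\in\cN$. Equations \eqref{eq:fix} and \eqref{eq:flow} give $Rp=p$ and $Rm=-m$. Finally, $\|p\|^2$ is the load of the route and $\|m\|^2$ is twice its resistance. Lemmas~\ref{lem:convert} and~\ref{lem:two} now prove the first claim. For the second, Theorem~\ref{thm:route} supplies a route with $\cL\cR=O(K^2F\log h/\delta)$.
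\end{proof}

Suppose that the last chain $M_1$ has a global gap $\delta$. We can then run Algorithm~\ref{alg:bayes} with error $1/10$ and project one replica onto $\ket{\Pi_1}$ by phase estimation of the walk~\cite[Theorem 6]{MNRS}. The projection succeeds with constant probability, reports whether it succeeded, and reaches error $\eps$ in $O(\delta^{-1/2}\log(1/\eps))$ steps. This gives the single-mode bound stated in the introduction.

\subsection{Estimating Partition Functions}

The partition function has cancelled out of Algorithm~\ref{alg:bayes}, so to estimate it we return to one replica. We first show how to turn a rough approximation of $Z$ into a precise one.

\begin{lemma}\label{lem:refine}
Assume \eqref{eq:gap} and \eqref{eq:pers}. Suppose we know a function $z$ with $1/14\le Z(\beta)/z(\beta)\le14$ on $[0,\beta_*]$. Then for $0<\eps,\eta\le1/2$ we can estimate $Z(\beta_*)$ to relative error $\eps$, with probability $1-\eta$, in $O\big(\sqrt{KF\log h/\delta}\;\eps^{-1}\log(1/(\eps\eta))\big)$ steps.
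\end{lemma}

\begin{proof}
Take the route of Theorem~\ref{thm:route}, and let $\cR$ be the bound on its resistance. Let $\cP=\C^\Omega$, let $\cC$ be the direct sum of $T$ copies of $\cP$ with a coin, and let $R=\bigoplus_tR_t$. Define the diagonal matrices $J_\beta=e^{-\beta H/2}/\sqrt{z(\beta)}$. For arbitrary $a\in\cP$ and $m\in\cC$ put
\[
p_t=\iota J_{\beta_t}a,\qquad b=iJ_{\beta_*}^2a+\sum_tJ_{\beta_t}\iota^\dagger m_t,\qquad\xi=\frac{a-b}{\sqrt2},\qquad\tau=\frac{a+b}{\sqrt2}.
\]
Because $\langle iJ_{\beta_*}^2a,a\rangle$ is imaginary, $\|\tau\|^2-\|\xi\|^2=2\re\langle b,a\rangle=2\re\langle m,p\rangle$. These tuples therefore form a lossless relation. It splits into one block for each $x$, determined by $H(x)$ and $z$, so its unitary costs two evaluations of $H$.

Write $\rho_t=Z(\beta_t)/z(\beta_t)$ and $\rho=Z(\beta_*)/z(\beta_*)$, so that $J_{\beta_t}=\sqrt{\rho_t\Pi_{\beta_t}/\Pi_0}$. Choose
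\[
a=\ket{\Pi_0},\qquad m_t=-i\rho\,j_t/\sqrt{\rho_t} .
\]
Then $p_t=\sqrt{\rho_t}\,\iota\ket{\Pi_{\beta_t}}$, so $Rp=p$ and $Rm=-m$. By \eqref{eq:flow},
\[
b=i\rho\,\frac{\Pi_{\beta_*}}{\sqrt{\Pi_0}}-i\rho\sum_t\frac{\nu_t-\nu_{t-1}}{\sqrt{\Pi_0}}=i\rho\ket{\Pi_0} .
\]
Multiplying the whole tuple by $\sqrt2/(1-i\rho)$ yields
\[
\xi=\ket{\Pi_0},\qquad\tau=e^{2i\arctan\rho}\ket{\Pi_0},\qquad\|p\|^2\le28T,\qquad\|m\|^2\le56\cR .
\]
Since $T\cR=O(KF\log h/\delta)$, Lemma~\ref{lem:convert}(b) estimates $2\arctan\rho$ to within any constant multiple of $\eps$ at the stated cost. As $\rho\in[1/14,14]$, this determines $Z(\beta_*)=\rho\,z(\beta_*)$ to relative error $\eps$.
\end{proof}

To build $z$ we use a cooling schedule on whose intervals $\ln Z$ is nearly linear. The next lemma is a version of the covering schedules of Harris and Kolmogorov~\cite{HK} that tolerates a constant sampling error. Its proof is in Appendix~\ref{app}.

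\begin{lemma}\label{lem:sched}
Suppose that for each $\beta$ we can draw independent samples from a distribution within total variation distance $1/20$ of $\Pi_\beta$. Using $\tilde O(\sqrt F)$ samples, we can find, with probability at least $19/20$, a schedule $0=a_0<\dots<a_\ell=1$ with $\ell=O(\sqrt F\log^{3/2}h)$ and numbers $E_1,\dots,E_\ell$ such that
\[
\frac17\le\frac{Z(\beta)}{Z(a_{i-1})\,e^{-(\beta-a_{i-1})E_i}}\le7\qquad\text{for all }\beta\in[a_{i-1},a_i].
\]
\end{lemma}

\begin{algorithm}[H]
\caption{Estimating the partition function.}\label{alg:count}
\textbf{Input:} $h,F,K,\delta$ and $\eps\le1/2$.\\
\textbf{Output:} An estimate of $Z(1)$.
\begin{algorithmic}[1]
\STATE Find the schedule of Lemma~\ref{lem:sched}, obtaining samples by measuring the output of Algorithm~\ref{alg:bayes} with error $1/20$.
\STATE Set $\hat Z_0=z(0)=1$.
\FOR{$i=1$ to $\ell$}
\STATE Define $z(\beta)=\hat Z_{i-1}e^{-(\beta-a_{i-1})E_i}$ on $(a_{i-1},a_i]$.
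\STATE Use Lemma~\ref{lem:refine} with $\eta=1/(20\ell)$ to compute an estimate $\hat Z_i$ of $Z(a_i)$, with relative error $1/2$ if $i<\ell$ and $\eps$ if $i=\ell$.
\ENDFOR
\STATE Return $\hat Z_\ell$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Partition functions without a global gap]\label{thm:count}
Assume \eqref{eq:gap} and \eqref{eq:pers}. With probability at least $9/10$, Algorithm~\ref{alg:count} estimates $Z(1)$ to relative error $\eps$. It uses
\[
\tilde O\left(\frac{KF}{\sqrt\delta}+\frac1\eps\sqrt{\frac{KF}\delta}\right)
\]
steps.
\end{theorem}

\begin{proof}
By a union bound, all subroutines succeed with probability at least $9/10$. If $\hat Z_{i-1}$ is within a factor $2$ of $Z(a_{i-1})$, then $z$ is within a factor $14$ of $Z$ on $(a_{i-1},a_i]$. By induction, the hypothesis of Lemma~\ref{lem:refine} holds at every call, and the last call gives the required estimate.

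Line 1 takes $\tilde O(\sqrt F)$ samples, each costing $\tilde O(K\sqrt{F/\delta})$ steps by Theorem~\ref{thm:bayes}. The first $\ell-1$ calls to Lemma~\ref{lem:refine} cost $\tilde O(F\sqrt{K/\delta})$ steps in total, and the last costs $\tilde O(\sqrt{KF/\delta}/\eps)$.
\end{proof}

In a counting problem the prior is uniform, the energy $H'$ takes values in $\{0,\dots,n\}$, and we want the number $N\ge1$ of zeros of $H'$. Set $H=H'\ln(|\Omega|/\eps)$. Then $N\le|\Omega|Z(1)\le N+\eps$, so Theorem~\ref{thm:count} applies with $F=O(\log|\Omega|)$ and $h=O(n\log(|\Omega|/\eps))$.

\section{State Conversion from Lossless Relations}\label{sec:convert}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
Let $s=\sqrt{Q/P}$, and for any tuple in $\cN$ put $c^\pm=(sp\pm m/s)/\sqrt2$. This is the usual change to scattering variables in network theory. It turns \eqref{eq:lossless} into
\[
\|\xi\|^2+\|c^+\|^2=\|\tau\|^2+\|c^-\|^2 .
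\]
Because $\cN$ is a linear space, $\xi\oplus c^+\mapsto\tau\oplus c^-$ is a well-defined linear isometry on a subspace of $\cP\oplus\cC$. Extend it to a unitary $V$. For a direct sum of relations, do this separately in each block.

For the distinguished tuple we have $Rc^-=c^+$. Also $p\perp m$, so $c=c^-$ has $\|c\|^2\le PQ$. Hence the unitary $W=V(I\oplus R)$ satisfies
\begin{equation}\label{eq:cat}
W(\xi\oplus c)=\tau\oplus c .
\end{equation}
In the language of~\cite{BJY}, $W$ is a transducer and $c$ is its catalyst.

(a) Work in $(\C^N\otimes\cP)\oplus\cC$, and map $\xi$ to $N^{-1/2}\sum_k\ket k\xi$. For $k=1,\dots,N$ in turn, apply $W$ to the subspace $(\ket k\otimes\cP)\oplus\cC$. If the $\cC$ component were initially $c/\sqrt N$, then by \eqref{eq:cat} the result would be exactly $N^{-1/2}\sum_k\ket k\tau\oplus c/\sqrt N$. The actual initial vector differs from this one by $\|c\|/\sqrt N$. The actual result is therefore within $2\|c\|/\sqrt N$ of $N^{-1/2}\sum_k\ket k\tau$. Uncompute the first register and take $N=\lceil4PQ/\eps^2\rceil$.

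(b) Fix $n\ge1$. On $\C^n\otimes(\cP\oplus\cC)$, apply $I\otimes W$ and then increment the first register modulo $n$ on the $\cP$ component. This unitary changes the vector $\sum_{k=0}^{n-1}e^{ik\varphi}\ket k(\xi\oplus c)$ in only one place: it replaces $\ket0\xi$ by $e^{in\varphi}\ket0\xi$. It therefore satisfies \eqref{eq:cat} with $\ket0\otimes\cP$ in the role of $\cP$ and with a catalyst of squared norm at most $n(1+PQ)$.

By the argument in (a), $O(n(1+PQ))$ uses of $W$ map $\xi$ to within $1/10$ of $e^{in\varphi}\xi$. Using $O(\log(1/(\eps\eta)))$ Hadamard tests for each $n=1,2,4,\dots,2^{\lceil\log_2(1/\eps)\rceil}$, we learn every $n\varphi$ modulo $2\pi$ to within $\pi/6$, with probability at least $1-\eta$. An estimate of $\varphi$ to within $\pi/(6n)$, together with this estimate of $2n\varphi$, determines $\varphi$ to within $\pi/(12n)$. Iterating, as in Kitaev's algorithm~\cite{Kitaev}, gives $\varphi$ to within $\eps$ at the stated cost.
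\end{proof}

\section{Discussion and Applications}\label{sec:discuss}

\subsection{Applications to Multimodal Distributions}\label{sec:apps}
The following examples are simple enough to solve directly. Their purpose is to separate our guarantees from earlier ones.

\paragraph{An asymmetric double well.}
Let $n\ge3$ be odd, let $\Pi_0$ be uniform on $\{0,1\}^n$, and take Glauber dynamics for
\[
H(x)=\min\{|x|,n-|x|\}+\mathbf 1[\,|x|>n/2\,].
\]
The modes are the two halves of the cube. The lower half has weight $1/(1+e^{-\beta})$, so \eqref{eq:pers} holds with $K=2$. At $\beta=1$ both halves have constant weight, while their boundary has weight $e^{-\Omega(n)}$ by Hoeffding's inequality. The global gap is thus $e^{-\Omega(n)}$.

The two restricted chains are isomorphic, so consider the lower one. Call two strings adjacent if they differ by one flip or by one transposition of coordinates. In the first case, update the same coordinate with the same proposed bit. In the second, match the coordinates by the transposition. The strings remain adjacent or become equal, and they become equal with probability at least $1/(2n)$. Path coupling~\cite[Chapters 13--14]{LP} gives \eqref{eq:gap} with $\delta=1/(2n)$.

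Taking $F=h=n$, we qsample to fixed error in $O(n\sqrt{\log n})$ steps and estimate $Z(1)$ in $\tilde O(n^{3/2}+n/\eps)$ steps. The earlier bounds in Table~\ref{tab} are $e^{\Omega(n)}$.

\paragraph{Modes that separate and merge.}
Let $\Omega=\{0,1\}^n\times\{\pm1\}$, with
\[
\Pi_0(x,s)=2^{-n-1}\big(1+\tfrac s2\cos(|x|/\sqrt n)\big),\qquad H(x,s)=|x| .
\]
The modes are the two values of $s$. Their weights lie in $[1/4,3/4]$, so $K=3$. Under $\Pi_\beta$ the bits of $x$ are independent with mean $q=1/(1+e^\beta)$, and expanding the characteristic function gives
\[
w_\beta(s)=\tfrac12+\tfrac s4\,e^{-q(1-q)/2}\cos(q\sqrt n)+o(1).
\]
Call $\beta$ \emph{open} if $q\sqrt n$ is within $1$ of a multiple of $\pi$. The open values form $\Theta(\sqrt n)$ windows, and all but the outermost have width $\Theta(1/\sqrt n)$. Let $M_\beta$ resample $(x,s)$ from $\Pi_\beta$ if $\beta$ is open, and resample $x$ given $s$ otherwise. Then $\delta=1$, and Theorem~\ref{thm:bayes} qsamples to fixed error in $O(\sqrt{n\log n})$ steps.

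Between windows the global gap is zero. The action of the Gibbs curve is infinite, since the weights change while no transition joins the modes.

Annealed importance sampling also fails, for every increasing schedule $0=\beta_0<\dots<\beta_T=1$. Let $X_0\sim\Pi_0$ and $X_t\sim M_{\beta_t}(X_{t-1},\cdot)$. The normalized weight of the run is $\omega=\prod_t\Pi_{\beta_t}(X_{t-1})/\Pi_{\beta_{t-1}}(X_{t-1})$. The run starts afresh at $t=0$ and at each open $\beta_t$, so $\E\sqrt\omega$ is a product over the resulting stretches. A stretch from time $u$ to time $v$ contributes
\[
\sum_s\sqrt{w_{\beta_u}(s)\,w_{\beta_v}(s)}\prod_{u<t\le v}\langle\Pi^s_{\beta_{t-1}}|\Pi^s_{\beta_t}\rangle\ \le1 .
\]
If the stretch joins two adjacent windows, then $w_{\beta_u}$ and $w_{\beta_v}$ differ by a constant, and the contribution is $1-\Omega(1)$. Also $\sigma_s^2\ge nq(1-q)/3$, which implies $\langle\Pi_a^s|\Pi_b^s\rangle\le e^{-\Omega(n(b-a)^2)}$. Each window that the schedule skips therefore costs a factor $1-\Omega(1)$ as well. Hence $\E\sqrt\omega=e^{-\Omega(\sqrt n)}$. The average $\bar\omega$ of $N$ runs satisfies $\E\sqrt{\bar\omega}\le\sqrt N\,\E\sqrt\omega$, so $N=e^{\Omega(\sqrt n)}$ runs are needed before $\bar\omega$ is likely to be near its mean of $1$.

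\subsection{Necessity of Persistence}
Some polynomial dependence on $K$ is unavoidable. In fact the second term of Theorem~\ref{thm:count} has the optimal joint dependence on $K$, $\delta$ and $\eps$, up to logarithms.

\begin{proposition}
Let $K\ge2$ and $n=1/\delta\ge4$ be integers, and let $\eps\le1/8$. Under \eqref{eq:gap} and \eqref{eq:pers} with $F=h=\ln(K/\delta)$, estimating $Z(1)$ to relative error $\eps$ requires $\Omega(\sqrt{K/\delta}/\eps)$ steps. Qsampling to error $1/10$ requires $\Omega(\sqrt{K/\delta})$ steps.
\end{proposition}

\begin{proof}
Let $r=\lfloor1/(8\eps)\rfloor$. Take the uniform prior on an array with $Kr$ rows of length $n$, in which $k\in\{r,r+1\}$ rows contain one marked entry each. Put $H=0$ on marked entries and $H=\ln(Kn)$ elsewhere. Let $M_\beta$ be the Metropolis chain that proposes a uniform entry of the current row.

Take the rows as modes. For distinct $x,y$ in row $S$ we have $M_\beta(x,y)\ge\Pi_\beta^S(y)/n$, which gives \eqref{eq:gap}. Unmarked rows lose weight as $\beta$ increases, and marked rows grow from $1/(Kr)$ to at most $1/r$, which gives \eqref{eq:pers}. Both $H(x)$ and $M_\beta(x,\cdot)$ are determined by whether $x$ is marked, so each step can be simulated with two queries to the array.

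A direct calculation gives $Kn\,Z(1)=1+\frac kr\big(1-\frac1{Kn}\big)$. The two possible values have ratio at least $1+3\eps$, so an estimate determines $k$. An array with $k=r$ is one bit away from $(K-1)rn$ arrays with $k=r+1$. Each of those is one bit away from $r+1$ arrays with $k=r$. By the adversary method~\cite{Ambainis}, the number of queries is at least a constant times the geometric mean of these counts, which is $\Omega(r\sqrt{Kn})$.

For qsampling take $k=r=1$. The marked entry then has posterior probability at least $1/2$, so sampling solves unstructured search on $Kn$ items.
\end{proof}

\subsection{Gate Counts}
The unitaries $V$ have blocks of dimension $O(T)$, and we have not optimized their synthesis. For Algorithm~\ref{alg:bayes}, blocks of dimension at most four suffice if we allow some additional steps.

To see this, let $B_0=\xi$, $B_T=\tau$ and $B_t=G_{\beta_{t+1}}A_t$ for $0<t<T$. Put $B_t^\pm=(B_t\pm XB_t)/2$. By \eqref{eq:krein}, equation \eqref{eq:onestep} says that
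\[
\|B_{t-1}^+\|^2+\|B_t^-\|^2+\|c_t^+\|^2=\|B_t^+\|^2+\|B_{t-1}^-\|^2+\|c_t^-\|^2 .
\]
As in Section~\ref{sec:convert}, there is then a unitary taking the triple on the left to the triple on the right. It has one block of dimension at most four for each $t$ and $\{x,y\}$. Follow it by a cyclic shift that increases $t$ on the symmetric part of $B$ and decreases $t$ on the antisymmetric part. Using this in place of $V$ preserves \eqref{eq:cat}, with $B_1,\dots,B_{T-1}$ added to the catalyst.

For the route of Theorem~\ref{thm:route}, equation \eqref{eq:cancel} gives $\|B_t\|^2\le K$. The number of steps therefore grows by an additive $O(Kh\log h/\eps^2)$. For the double well it remains $\tilde O(n)$ at fixed error.

\subsection{Conclusion}
The square-root dependence of quantum annealing on $F$ and $1/\delta$ does not require a global spectral gap. For qsampling it is enough that some route from the prior to the posterior has small load and resistance. Local mixing and persistence supply such a route, and two replicas let a quantum walk use it without knowing the partition function.

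Three questions remain open. Our qsampling cost is linear in $K$, while the lower bound is $\sqrt K$. We do not know whether its dependence on $\eps$ can be made logarithmic in the multimodal case. We also do not know whether the additive term in Theorem~\ref{thm:count} can be removed, or whether estimating the partition function of a multimodal distribution is really harder than qsampling from it.

\appendix
\section{Finding the Cooling Schedule}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sched}]
To test an interval $[a,b]$, draw $O(\log(Fh))$ samples at each endpoint. Let $E$ be a lower empirical quartile of the energies at $a$, and let $E'$ be an upper empirical quartile at $b$. If $E\le E'$, accept the interval and record $E$. Otherwise reject it and test its two halves. Begin with $[0,1]$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, each test has the following property except with probability $(Fh)^{-C}$, for a constant $C$ of our choice: the empirical probability of every half-line is within $1/10$ of its probability under the true Gibbs distribution. We analyze the procedure assuming this property.

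For an accepted interval, $\Pi_a(H\le E)$ and $\Pi_b(H\ge E)$ are both at least $0.15>1/7$. Let $\psi(\beta)=\ln Z(\beta)+\beta E$. For $\beta\in[a,b]$,
\[
e^{\psi(\beta)-\psi(a)}=\E_{\Pi_a}e^{-(\beta-a)(H-E)}\ge\tfrac17,\qquad e^{\psi(\beta)-\psi(b)}=\E_{\Pi_b}e^{(b-\beta)(H-E)}\ge\tfrac17 .
\]
By convexity $\psi(\beta)\le\max\{\psi(a),\psi(b)\}$. Thus $\psi$ varies by at most $\ln7$ on $[a,b]$, as required.

For a rejected interval, $\Pi_a(H\ge E)\ge0.65$ and $\Pi_b(H\ge E)\le0.35$. Every event $A$ satisfies $|\frac d{d\beta}\Pi_\beta(A)|=|\mathrm{Cov}_{\Pi_\beta}(\mathbf 1_A,H)|\le\sigma(\beta)/2$, so $\int_a^b\sigma\ge0.6$. Since $\sigma\le h/2$, no interval shorter than $1/h$ is rejected, and the bisection has $O(\log h)$ levels. By Cauchy--Schwarz and \eqref{eq:kl},
\[
\Big(\int_0^1\sigma\,d\beta\Big)^2\le\int_0^1\Big(\beta+\frac1h\Big)\sigma^2\,d\beta\int_0^1\frac{d\beta}{\beta+1/h}\le(F+1)\ln(1+h).
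\]
Each level therefore has $O(\sqrt{F\log h})$ rejected intervals, and there are $O(\sqrt F\log^{3/2}h)$ tests in all. We abort if this number is exceeded. A union bound over the tests completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ambainis} A. Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem{AHNTW} S. Arunachalam, V. Havl\'i\v cek, G. Nannicini, K. Temme, and P. Wocjan. Simpler (classical) and faster (quantum) algorithms for Gibbs partition functions. \emph{Quantum}, 2022.
\bibitem{Belovs} A. Belovs. Quantum walks and electric networks. arXiv:1302.3143.
\bibitem{BJY} A. Belovs, S. Jeffery, and D. Yolcu. Taming quantum time complexity. \emph{Quantum}, 2024.
\bibitem{BY} A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.
\bibitem{CAG} A. Cornelissen, S. Apers, and S. Gribling. Improved quantum volume estimation with transducers and amortized quantum walks. arXiv:2609.40217.
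\bibitem{CH} A. Cornelissen and Y. Hamoudi. A sublinear-time quantum algorithm for approximating partition functions. \emph{SODA}, 2023. arXiv:2207.08643.
\bibitem{GLR} R. Ge, H. Lee, and A. Risteski. Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition. arXiv:1812.00793.
\bibitem{Geyer} C. J. Geyer. Markov chain Monte Carlo maximum likelihood. \emph{Computing Science and Statistics}, 1991.
\bibitem{GTC} W. Guo, M. Tao, and Y. Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575.
\bibitem{HIS} R. Han, G. Iyer, and D. Slep\v cev. Time-complexity of sampling from a multimodal distribution using sequential Monte Carlo. arXiv:2508.02763.
\bibitem{HK} D. G. Harris and V. Kolmogorov. Parameter estimation for Gibbs distributions. arXiv:2007.10824.
\bibitem{HW} A. W. Harrow and A. Y. Wei. Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions. \emph{SODA}, 2020. arXiv:1907.09965.
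\bibitem{He} Y. He, T. Jiang, Z. Lei, S. Wang, and C. Zhang. Understanding simulated annealing: from weak Poincar\'e inequalities to a discrete optimal transport framework. arXiv:2605.05877.
\bibitem{Kitaev} A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
\bibitem{LS} H. Lee and M. Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. Preprint, 2024.
\bibitem{LMRSS} T. Lee, R. Mittal, B. Reichardt, R. \v Spalek, and M. Szegedy. Quantum query complexity of state conversion. \emph{FOCS}, 2011.
\bibitem{LP} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}, second edition. AMS, 2017.
\bibitem{MNRS} F. Magniez, A. Nayak, J. Roland, and M. Santha. Search via quantum walk. \emph{SIAM J. Comput.}, 2011.
\bibitem{MS} J. Mathews and S. C. Schmidler. Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. \emph{Ann. Appl. Probab.}, 2024.
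\bibitem{Neal} R. M. Neal. Annealed importance sampling. \emph{Statistics and Computing}, 2001.
\bibitem{SVV} D. \v Stefankovi\v c, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. \emph{J. ACM}, 2009.
\bibitem{Szegedy} M. Szegedy. Quantum speed-up of Markov chain based algorithms. \emph{FOCS}, 2004.
\bibitem{WFS} Y. Wang, D. Stilck Fran\c ca, and S. Slezak. Improved adaptive estimation of quantum partition functions with Heisenberg scaling. arXiv:2610.06197.
\bibitem{WA} P. Wocjan and A. Abeyesinghe. Speedup via quantum sampling. \emph{Phys. Rev. A}, 2008.
\bibitem{WSH} D. B. Woodard, S. C. Schmidler, and M. Huber. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. \emph{Ann. Appl. Probab.}, 2009. Sufficient conditions for torpid mixing of parallel and simulated tempering. \emph{Electron. J. Probab.}, 2009.
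\bibitem{Zhang} R. Zhang. Improved upper and lower bounds for quantum convex-body volume estimation. arXiv:2610.04987.
\end{thebibliography}

\end{document}
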